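\documentclass[final,3p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\scyl}{s^*_{\mathrm{cyl}}}

\begin{document}
\begin{frontmatter}
\title{The Optimal Universal Accuracy of Search for a Moving Target\\
on Rectangular and Cylindrical Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden target moves on a grid, crossing at most one edge per round. In
each round a searcher adaptively chooses a set of vertices and learns
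whether it contains the target. The accuracy of a strategy is the
worst-case number of positions that are consistent with the answers at
the moment of the last answer. Lebedev, Lebedev and Deppe proved that the
optimal accuracy $s^*(M,N)$ of the $M\times N$ grid is at most eight, and
asked whether this is sharp for large grids. We show that the sharp
constant is seven: $s^*(M,N)\leq7$ for all $M,N$, with equality whenever
$M,N\geq18$. The strategy uses five diagonal patterns and at most
$12(M+N)$ queries. The lower bound comes from an isoperimetric inequality
in a square with rounded corners. For the cylinder $P_M\square C_N$, where
the same authors proposed the bound nine, we determine the optimal
accuracy for all $M\geq1$ and $N\geq3$. It equals
$\min\{8,\,2M+1,\,N+1,\,\lceil MN/2\rceil\}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In the classical problems of combinatorial search, the unknown object
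stays where it is, and every test can only shrink the set of candidates;
see \cite{Katona1973,AhlswedeWegener1979,Aigner1988}. A moving object
makes this set grow again between tests. Exact identification is then
usually impossible, and the first question is how small the set can be
made at all.

Probabilistic models with a moving target go back to Koopman
\cite{Koopman1946}. The combinatorial model of two-sided search on a graph
is due to Aydinian, Cicalese, Deppe and V.~Lebedev
\cite{AydinianEtAl2016,AydinianEtAl2018}, who treated paths, cycles and
trees. Later work considered the total size of the tests
\cite{LebedevLebedev2019}, as well as faster targets and non-adaptive
strategies \cite{LebedevDeppe2024}. In the related games of Hunters and
Rabbit \cite{AbramovskayaEtAl2016} and zero-visibility search
\cite{BernshteynLee2022}, only a bounded number of vertices is inspected
per round. The number needed on a grid then grows linearly with the
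shorter side.

A.~Lebedev, V.~Lebedev and Deppe \cite{LLD2026} showed that arbitrary
subset queries behave differently. They count the candidates immediately
after the last answer, and write $s^*(M,N)$ for the best accuracy
attainable on the $M\times N$ grid. Their main theorem is
$s^*(M,N)\leq8$ for all $M,N$, and they also prove
$s^*(M,N)\leq\min\{M+1,N+1\}$. They ask whether eight is sharp for large
grids. For the cylinder $P_M\square C_N$ they propose the bound
$\scyl(M,N)\leq9$ and leave its proof open. We know of no later
improvement of these bounds.

Our main result identifies the best constant for rectangles:
\[
 \boxed{s^*(M,N)\leq7\quad(M,N\geq1),\qquad
        s^*(M,N)=7\quad(M,N\geq18).}
\]
The general plan of the strategy is taken from \cite{LLD2026}. The
candidates are enclosed in a half-infinite strip. Small queries trim the
end of the strip, large queries split it lengthwise, and any cycle of
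answers pushes it towards the boundary. The new ingredient is to run the
strip diagonally. The end of a diagonal gains one vertex in two rounds,
whereas the end of a row gains two. Five patterns then suffice, and a
linear potential shows that at most $12(M+N)$ queries are used. This
order of magnitude is optimal for accuracy seven when both sides are at
least four (Corollary~\ref{cor:queries}).

For the lower bound we want every set of seven candidates to grow to at
least thirteen in one move. This fails near the corners of a rectangle.
We therefore confine the target to an $18\times18$ square from which
seventeen vertices have been removed at each corner, and prove the
required expansion there.

For cylinders we obtain the exact value in every case:
\[
 \boxed{\scyl(M,N)=\min\bigl\{8,\ 2M+1,\ N+1,\ \lceil MN/2\rceil\bigr\}}
 \qquad(M\geq1,\ N\geq3).
\]
In particular, the proposed bound nine is true, and the sharp constant is
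eight. Sideways drift makes no progress on a cylinder, so this result
needs a separate strategy.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:reduction}
confines the target to five diagonals. Section~\ref{sec:seven} proves the
upper bound for rectangles, and Section~\ref{sec:lower} proves that it is
sharp. Cylinders are treated in Section~\ref{sec:cylinder}, and
Section~\ref{sec:conclusion} lists the remaining questions. No proof
relies on computer calculation.

\section{Model and Definitions}\label{sec:model}

We use the model of \cite{LLD2026}. Write $[k]=\{1,\ldots,k\}$. The grid
$G_{M,N}=P_M\square P_N$ is the subgraph of the square lattice $\Z^2$
induced by $[N]\times[M]$. The vertex $(x,y)$ lies in column $x$ and row
$y$, and rows are numbered upwards. For $N\geq3$, the cylinder
$P_M\square C_N$ has in addition an edge between $(1,y)$ and $(N,y)$ for
each $y\in[M]$.

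For a set $A$ of vertices of a graph $G$, let $\Gamma_G(A)$ consist of $A$
and all its neighbors. The \emph{boundary} of $A$ is
$\partial_GA=\Gamma_G(A)\setminus A$. The symbol $\Gamma$ without a
subscript refers to $\Z^2$.

Let $G$ be finite. In round $i$ the target stays or crosses one edge. The
searcher then names a set $T_i\subseteq V(G)$, which may depend on the
earlier answers, and is told whether the target is in $T_i$. The
\emph{candidate set} after this answer is given by $D_0=V(G)$ and
\[
 D_i=\begin{cases}
 \Gamma_G(D_{i-1})\cap T_i&\text{if the answer is }1,\\
 \Gamma_G(D_{i-1})\setminus T_i&\text{if the answer is }0.
 \end{cases}
\]
An answer is \emph{feasible} if it leaves $D_i\neq\varnothing$.

\begin{definition}[Accuracy]
A strategy \emph{achieves accuracy $s$} if its tree of feasible answers is
finite and $|D_\tau|\leq s$ whenever it stops after round $\tau$. The least
such $s$ is denoted by $s^*(G)$. We put $s^*(M,N)=s^*(G_{M,N})$ and
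$\scyl(M,N)=s^*(P_M\square C_N)$.
\end{definition}

\begin{remark}[Timing]
The papers \cite{AydinianEtAl2016,AydinianEtAl2018,LebedevDeppe2024} allow
one more move after the last answer, and so measure $|\Gamma_G(D_\tau)|$.
All our results concern $|D_\tau|$, as in \cite{LLD2026}.
\end{remark}

Our lower bounds on accuracy rest on the following pigeonhole argument. It
is standard; compare the treatment of cycles in
\cite[Proposition~1]{LebedevDeppe2024} and the use of sets with small
boundary in \cite[Section~3]{BernshteynLee2022}.

\begin{lemma}[Expansion criterion]\label{lem:expansion}
Let $H$ be a subgraph of $G$ with at least $s$ vertices. If
$|\partial_HD|\geq s-1$ for every set $D$ of $s$ vertices of $H$, then
$s^*(G)\geq s$.
\end{lemma}
\begin{proof}
If $D_{i-1}$ contains $s$ vertices of $H$, then $\Gamma_G(D_{i-1})$
contains at least $2s-1$ of them. Whatever the query, one answer retains
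at least $s$. So some feasible history has $|D_i|\geq s$ for all $i$.
\end{proof}

\section{Initial Diagonal Reduction}\label{sec:reduction}

\subsection{Diagonal strips}

For $(x,y)\in\Z^2$ put
\[
 u=x-y,\qquad v=x+y.
\]
We call $u$ the \emph{diagonal} and $v$ the \emph{level} of the point.
Lattice points correspond to the integer pairs $(u,v)$ with
$u\equiv v\pmod2$. Crossing an edge changes each of $u$ and $v$ by $\pm1$.
For integers $a,k$ and $w\geq1$, define the \emph{strip} of width $w$
\[
 S_w(a,k)=\{(x,y)\in\Z^2:\ a\leq u\leq a+w-1,\ v\leq k\}.
\]
We shall use two properties:
\begin{gather}
 \Gamma(S_w(a,k))\subseteq S_{w+2}(a-1,k+1),\label{eq:grow}\\
 |S_w(a,k)\setminus S_w(a,k-2)|=w.\label{eq:count}
\end{gather}
The first follows from the description of a move. The second holds because
each diagonal has exactly one point on any two consecutive levels.

\subsection{Reduction to five adjacent diagonals}

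In this section and the next, querying a set $T\subseteq\Z^2$ means
querying its intersection with the grid. Every move in the grid is a move
in $\Z^2$. Hence, if $D_{i-1}\subseteq X$, then the target lies in
$\Gamma(X)$ at the time of query $i$. Sets that overhang the grid
therefore need no special treatment.

\begin{proposition}\label{prop:reduction}
Let $K=M+N$. On $G_{M,N}$, at most $\lceil\log_2K\rceil$ queries suffice to
confine the candidate set to $S_5(a,K)$ for some integer $a$.
\end{proposition}
\begin{proof}
The grid is contained in $S_{K-1}(1-M,K)$. Suppose that the candidates lie
in $S_w(a,K)$ with $w\geq6$. No vertex of the grid has level above $K$, so
after the next move they lie in $S_{w+2}(a-1,K)$. Query $S_{w'}(a-1,K)$,
where $w'=\lceil w/2\rceil+1$. Either answer confines the candidates to a
strip $S_{w'}(a',K)$. Since $w'-3\leq(w-3)/2$, the width is at most five
after $\lceil\log_2K\rceil$ such queries or fewer.
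\end{proof}

\section{Universal Accuracy Seven on Finite Grids}\label{sec:seven}

\subsection{The five patterns}

A \emph{pattern} is a subset of $\Z^2$ that is known to contain the
candidate set just after an answer. For integers $a,k$ define two points
$p$ and $q$, in $(u,v)$-coordinates, by
\[
 \begin{array}{lll}
 p=(a-1,k-1),& q=(a-2,k)&\text{if }a\equiv k\pmod2,\\
 p=(a+4,k-1),& q=(a+5,k)&\text{otherwise.}
 \end{array}
\]
In both cases $p$ and $q$ are lattice points. The point $p$ is a corner of
$S_6(a-1,k-1)$, and $q$ is the adjacent corner of $S_8(a-2,k)$. The five
patterns are
\[
 \begin{gathered}
 \mathsf A(a,k)=S_5(a,k),\qquad \mathsf B(a,k)=S_7(a-1,k-1),\\
 \mathsf C(a,k)=S_4(a,k),\qquad
 \mathsf D(a,k)=S_6(a-1,k-1)\setminus\{p\},\qquad
 \mathsf E(a,k)=S_8(a-2,k-2).
 \end{gathered}
\]

\subsection{The queries}

Table~\ref{tab:seven} gives the strategy. For each pattern $X$ it lists a
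set $X'$ that contains $\Gamma(X)$, the next query, and the outcome of each
answer. Patterns written without arguments have arguments $(a,k)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}cllll@{}}
\toprule
$X$ & $X'$ & Query & Answer $1$ & Answer $0$\\
\midrule
$\mathsf A$ & $S_7(a-1,k+1)$ & $X'\setminus\mathsf B$ & stop & $\mathsf B$\\
$\mathsf B$ & $S_9(a-2,k)$ & $S_5(a-2,k)$ & $\mathsf A(a-2,k)$ & $\mathsf C(a+3,k)$\\
$\mathsf C$ & $S_6(a-1,k+1)$ & $X'\setminus\mathsf D$ & stop & $\mathsf D$\\
$\mathsf D$ & $S_8(a-2,k)\setminus\{q\}$ & $X'\setminus\mathsf E$ & stop & $\mathsf E$\\
$\mathsf E$ & $S_{10}(a-3,k-1)$ & $S_5(a-3,k-1)$ & $\mathsf A(a-3,k-1)$ & $\mathsf A(a+2,k-1)$\\
\bottomrule
\end{tabular}
\caption{The accuracy-seven strategy.}\label{tab:seven}
\end{table}

The three small queries are drawn below for $a\equiv k\pmod2$. Matrix
columns are diagonals, and matrix rows are levels, with the highest level
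on top. A $1$ is a queried point of $X'$, a $0$ is an unqueried point of
$X'$, and the dash is $q$. Blank entries are not lattice points. The zeros
continue downwards.
\[
\setlength{\arraycolsep}{3pt}
\mathsf A:\begin{pmatrix}
1& &1& &1& &1\\
 &1& &1& &1& \\
0& &0& &0& &0\\
 &0& &0& &0&
\end{pmatrix}
\qquad
\mathsf C:\begin{pmatrix}
1& &1& &1& \\
 &1& &1& &1\\
1& &0& &0& \\
 &0& &0& &0
\end{pmatrix}
\qquad
\mathsf D:\begin{pmatrix}
-& &1& &1& &1& \\
 &1& &1& &1& &1\\
0& &0& &0& &0& \\
 &0& &0& &0& &0
\end{pmatrix}
\]

\subsection{The theorem and its proof}

\begin{theorem}[Accuracy seven]\label{thm:seven}
For all $M,N\geq1$ there is an adaptive strategy on $G_{M,N}$ that achieves
accuracy seven with at most $12(M+N)$ queries. In particular,
\[
 \boxed{s^*(M,N)\leq7.}
\]
\end{theorem}
\begin{proof}
Put $K=M+N$. Use Proposition~\ref{prop:reduction} to reach a pattern
$\mathsf A(a_0,K)$, and then follow Table~\ref{tab:seven}.

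\smallskip
\noindent\textbf{Step 1: The transitions.}
The inclusion $\Gamma(X)\subseteq X'$ is \eqref{eq:grow}, except that for
$\mathsf D$ we must also show $q\notin\Gamma(\mathsf D)$. The point $q$ has
level $k$, and its diagonal lies just outside the range $[a-1,a+4]$. So $q$
is not in $S_6(a-1,k-1)$, and its only neighbor in that strip is $p$.
Since $p\notin\mathsf D$, the claim follows.

For $\mathsf A$, $\mathsf C$ and $\mathsf D$, answer $0$ leads to the stated
pattern by the definition of the query. For $\mathsf B$ and $\mathsf E$,
both answers are covered by the partitions
\[
 S_9(a-2,k)=S_5(a-2,k)\cup S_4(a+3,k),\qquad
 S_{10}(a-3,k-1)=S_5(a-3,k-1)\cup S_5(a+2,k-1).
\]

\smallskip
\noindent\textbf{Step 2: Accuracy.}
The strategy stops only after answer $1$ in $\mathsf A$, $\mathsf C$ or
$\mathsf D$. By \eqref{eq:count}, these queries contain $7$, $6+1$ and
$8-1$ lattice points, respectively. At most seven candidates remain.

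\smallskip
\noindent\textbf{Step 3: Termination.}
Give a pattern with arguments $(a,k)$ the potential $\Phi=a+10k-c$, where
\[
 c=0,\ 1,\ 5,\ 6,\ 7\qquad\text{for}\qquad
 \mathsf A,\ \mathsf B,\ \mathsf C,\ \mathsf D,\ \mathsf E.
\]
The transition from $\mathsf E(a,k)$ to $\mathsf A(a-3,k-1)$ lowers $\Phi$
by six. Each of the other six transitions lowers it by one.

The pattern reached after a feasible history meets the grid. Thus
$a_0\leq N-1$, and initially $\Phi\leq N-1+10K$. Every pattern with
arguments $(a,k)$ lies in the region $u\leq a+5$, $v\leq k$, while the grid
lies in the region $u\geq1-M$, $v\geq2$. Hence $a\geq-M-4$ and $k\geq2$ at
all times, which gives $\Phi\geq9-M$. There are therefore at most $11K-10$
transitions. Adding the last query and the initial reduction, we obtain at
most $11K-9+\lceil\log_2K\rceil\leq12K$ queries.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

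We construct a subgraph of $G_{18,18}$ to which
Lemma~\ref{lem:expansion} applies with $s=7$. We first analyze one of its
corners.

\subsection{A rounded quadrant}

Let $U$ be the subgraph of $\Z^2$ induced by
\[
 \{(x,y):x\geq0,\ y\geq0,\ x+y\geq5\}\setminus\{(0,5),(5,0)\}.
\]
It is symmetric under exchanging $x$ and $y$, and it is closed under steps
upwards and to the right. Column $x\geq0$ of $U$ consists of the points
with $y\geq f(x)$, where
\[
 \begin{array}{c|ccccccc}
 x&0&1&2&3&4&5&\geq6\\\hline
 f(x)&6&4&3&2&1&1&0
 \end{array}
\]

\begin{lemma}\label{lem:quadrant}
Let $D$ be a finite nonempty set of vertices of $U$ that meets $c$ columns
and $r$ rows.
\begin{enumerate}
\item[(i)] $|\partial_UD|\geq\max\{c,r\}+1$. In particular,
$|\partial_UD|\geq2$ and $|D|\leq(|\partial_UD|-1)^2$.
\item[(ii)] If $|D|=7$, then $|\partial_UD|\geq6$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each column met by $D$, call the vertex just above the highest vertex of
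$D$ the \emph{cap} of the column. In each row met by $D$, call the vertex
just to the right of the rightmost vertex of $D$ the \emph{end} of the row.
Caps and ends belong to $\partial_UD$. There are $c$ caps, and at least one
further boundary vertex lies to the right of the last column met by $D$.
This gives $|\partial_UD|\geq c+1$, and (i) follows by symmetry.

For (ii), suppose that $|D|=7$ and $|\partial_UD|\leq5$. By (i), we have
$c,r\leq4$.

\smallskip
\noindent\textbf{Case 1: $c=4$ or $r=4$.}
By symmetry assume $c=4$. The boundary then consists exactly of the four
caps and one vertex to the right of the last column. This has the following
consequences.
\begin{itemize}
\item The four columns are consecutive, say $x,\ldots,x+3$. Otherwise a
missed column just to the right of one of the first three would contain
another boundary vertex.
\item In column $x+i$, the set $D$ occupies an interval of heights
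$[f(x+i),h_i]$. Otherwise there would be a boundary vertex below the cap.
\item The last column contains only one vertex of $D$, so $h_3=f(x+3)$.
\item We have $|h_{i+1}-h_i|\leq1$. Otherwise the column with the lower top
would contain a boundary vertex above its cap.
\item Either $x=0$ or $h_0<f(x-1)$, since column $x-1$ contains no boundary
vertex.
\end{itemize}
If $x=0$, these facts give $6\leq h_0\leq f(3)+3=5$, which is absurd. So
$f(x)\leq h_0<f(x-1)$, and hence $x\in\{1,2,3,4,6\}$. Moreover,
\[
 h_i\leq\min\{f(x-1)-1+i,\ f(x+3)+3-i\}\qquad(0\leq i\leq3).
\]
The five possibilities are as follows.
\[
 \begin{array}{c|c|c|c}
 x& f(x),\ldots,f(x+3)&\text{bounds on }h_0,\ldots,h_3&\text{bound on }|D|\\\hline
 1&4,3,2,1&4,3,2,1&4\\
 2&3,2,1,1&3,3,2,1&6\\
 3&2,1,1,0&2,2,1,0&5\\
 4&1,1,0,0&1,2,1,0&6\\
 6&0,0,0,0&0,1,1,0&6
 \end{array}
\]
Each contradicts $|D|=7$.

\smallskip
\noindent\textbf{Case 2: $c,r\leq3$.}
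Then $c=r=3$. The three rows and three columns, which need not be
consecutive, cross in nine lattice points. Exactly two of these crossings
are not in $D$; call them \emph{holes}.

There are three caps and three ends, so some vertex $z$ is both a cap and
an end. Any such vertex is a hole. Its left and lower neighbors are in
$D$, so it lies neither in the first column nor in the lowest row.
Furthermore, any crossing above it in its column, or to its right in its
row, is also a hole.

Suppose that two vertices are both caps and ends. They are then the two
holes, and they share no row or column. So neither has a crossing above it
or to its right, and both are the upper right crossing. This is impossible.
Thus $z$ is unique, and the caps and ends are five vertices that make up
all of $\partial_UD$.

In particular, no boundary vertex lies to the left of the first column or
below the lowest row. Let $x$ be the first column. It contains at most one
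hole, since it does not contain $z$. So it contains two vertices of $D$,
and neither has a left neighbor in $U$. This forces $x=0$ or
$f(x-1)\geq f(x)+2$, that is, $x\leq1$. Symmetrically, the lowest row has
$y\leq1$ and contains two vertices of $D$. These lie in columns with index
at least $4$.

It follows that $D$ misses column $x+1$, which therefore contains two
boundary vertices. Together with the three caps and a vertex to the right
of the last column, this gives six boundary vertices, a contradiction.
\end{proof}

\subsection{The rounded square}

Let $H$ be the subgraph of $\Z^2$ induced by the points
$(x,y)\in\{0,\ldots,17\}^2$ for which
\[
 \bigl(\min\{x,17-x\},\ \min\{y,17-y\}\bigr)\in U.
\]
It has all the symmetries of the square. Each of its rows and columns is a
path with at least six vertices. A point with nonnegative coordinates
belongs to $U$ as soon as one coordinate is at least $6$. Consequently,
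\begin{equation}\label{eq:agree}
 H\text{ and }U\text{ coincide on }\{0,\ldots,11\}^2.
\end{equation}

\begin{lemma}\label{lem:square}
Every set $D$ of seven vertices of $H$ satisfies $|\partial_HD|\geq6$.
\end{lemma}
\begin{proof}
Suppose that $|\partial_HD|\leq5$. If $D$ contained a whole column of $H$,
it would meet at least six rows and contain none of them entirely. Each of
these rows would contain a boundary vertex. So $D$ contains no whole column
and, by symmetry, no whole row.

Link two vertices of $D$ if their closed neighborhoods in $H$ intersect,
and let $Y_1,\ldots,Y_m$ be the connected classes of this relation. The
sets $\Gamma_H(Y_i)$ are connected and pairwise disjoint. Hence
\[
 \sum_{i=1}^m|\partial_HY_i|=|\partial_HD|\leq5.
\]
Every row or column that meets $\Gamma_H(Y_i)$ contains a vertex of
$\partial_HY_i$, because it is a path that is not contained in $Y_i$. So
the connected set $\Gamma_H(Y_i)$ lies within five consecutive rows and five
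consecutive columns.

Any five consecutive integers in $[0,17]$ lie in $[0,10]$ or in $[7,17]$.
A symmetry of $H$ therefore moves $Y_i$ into $\{0,\ldots,10\}^2$. By
\eqref{eq:agree}, its boundaries in $H$ and in $U$ are then the same, and
Lemma~\ref{lem:quadrant} applies to it.

Part (ii) of that lemma excludes $m=1$. By part (i), each class has at
least two boundary vertices. So $m=2$, one class has two boundary vertices,
and the other has at most three. Part (i) now gives $|D|\leq1+4$, a
contradiction.
\end{proof}

\begin{theorem}[Seven is sharp]\label{thm:sharp}
For all $M,N\geq18$,
\[
 \boxed{s^*(M,N)=7.}
\]
\end{theorem}
\begin{proof}
The grid contains a translate of $H$. Lemmas~\ref{lem:expansion}
and~\ref{lem:square} give $s^*(M,N)\geq7$, and Theorem~\ref{thm:seven}
gives the reverse inequality.
\end{proof}

\section{Search on a Finite Cylindrical Grid}\label{sec:cylinder}

On a cylinder, a pattern can drift sideways forever. We therefore use
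vertical strips and arrange that every cycle of answers lowers the strip.
The staircase from which we start, and the split that restores it, are
those of \cite[Section~4]{LLD2026}, turned through a right angle. The
accuracy-eight strategy of that paper joins them by three loops that rely
on sideways drift. We replace these by a chain of patterns without loops.

Throughout this section, $G=P_M\square C_N$ with $M\geq1$ and $N\geq3$.

\subsection{Traces and profiles}

The \emph{trace} $\overline X$ of a set $X\subseteq\Z^2$ is obtained by
discarding the points with $y\notin[M]$ and reducing $x$ modulo $N$. Taking
traces preserves unions and does not increase cardinality. Every move on
$G$ lifts to a move in $\Z^2$, so
$\Gamma_G(\overline X)\subseteq\overline{\Gamma(X)}$.

\begin{definition}[Solvable sets]
A set $X\subseteq\Z^2$ is \emph{solvable} if accuracy eight can be achieved
in finitely many further queries whenever the candidate set is contained in
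$\overline X$.
\end{definition}

Sets with at most eight points are solvable, as are sets with empty trace
and subsets of solvable sets. We also have the rule
\begin{equation}\label{eq:rule}
 \Gamma(X)\subseteq Y\cup Z\text{ with $Y$ and $Z$ solvable}
 \quad\Longrightarrow\quad X\text{ is solvable}.
\end{equation}
Indeed, after the query $\overline Y$ the candidates lie in $\overline Y$
or in $\overline Z$. This remains true when the sets wrap around the
cylinder and overlap themselves.

A \emph{profile} is a set of the form
\[
 \pr{h_1h_2\ldots h_w}=\{(x,y)\in\Z^2:1\leq x\leq w,\ y\leq h_x\}.
\]
All heights below are single digits. The neighborhood of a profile occupies
columns $0,\ldots,w+1$ and has the heights
\begin{equation}\label{eq:profile}
 h'_x=\max\{h_{x-1},\,h_x+1,\,h_{x+1}\},
\end{equation}
where undefined heights are omitted. A superscript $+$ adds the single
point of height $2$ in the column just to the right of the profile. A
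superscript $-$ deletes the point of height $2$ from its last column. A
\emph{copy} of a set is a horizontal translate of the set or of its mirror
image in a vertical line.

\subsection{The patterns}

Table~\ref{tab:eight} lists seventeen patterns $X_0,\ldots,X_{16}$. We also
put $X_{17}=\pr{0123}$, which is $X_0$ lowered by one row.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.18}
\begin{tabular}{@{}rllll@{}}
\toprule
$j$ & $X_j$ & $\Gamma(X_j)$ & Covered by & Points left over\\
\midrule
0 & $\pr{1234}$ & $\pr{123454}$ & $X_1$ & $0,0,0,2,3,3$\\
1 & $\pr{123221}$ & $\pr{1234|3321}$ & $X_2,\ X_3$ & none\\
2 & $\pr{1234}^-$ & $\pr{123454}^-$ & $X_4$ & $0,0,1,2,3,2$\\
3 & $\pr{1233}^+$ & $\pr{123443}^+$ & $X_4$ & $0,0,1,2,2,2,1$\\
4 & $\pr{122221}$ & $\pr{1233|3321}$ & $X_5,\ X_5$ & none\\
5 & $\pr{1233}$ & $\pr{123443}$ & $X_6$ & $1,1,1,1,2,2$\\
6 & $\pr{012321}$ & $\pr{01234321}$ & $X_7$ & $0,0,0,2,3,1,1,1$\\
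7 & $\pr{01211210}$ & $\pr{01232|23210}$ & $X_8,\ X_8$ & none\\
8 & $\pr{01232}$ & $\pr{0123432}$ & $X_9$ & $0,0,1,2,3,1,1$\\
9 & $\pr{0111121}$ & $\pr{01222|2321}$ & $X_{13},\ X_{10}$ & none\\
10 & $\pr{1232}$ & $\pr{123432}$ & $X_{11}$ & $1,1,1,2,1,2$\\
11 & $\pr{012220}$ & $\pr{01233320}$ & $X_{12}$ & $0,0,1,2,2,2,1,0$\\
12 & $\pr{01111110}$ & $\pr{01222|22210}$ & $X_{13},\ X_{13}$ & none\\
13 & $\pr{01222}$ & $\pr{0123332}$ & $X_{14}$ & $0,0,0,2,2,2,2$\\
14 & $\pr{0121110}$ & $\pr{0123|22210}$ & $X_{15},\ X_{16}$ & none\\
15 & $\pr{0123}^+$ & $\pr{012343}^+$ & $X_{16}$ & $0,0,0,1,3,3,1$\\
16 & $\pr{012210}$ & $\pr{0123|3210}$ & $X_{17},\ X_{17}$ & none\\
\bottomrule
\end{tabular}
\caption{The accuracy-eight strategy on a cylinder. Neighborhoods are shown
up to horizontal translation, and a bar marks a split. Left-over points are
counted column by column.}\label{tab:eight}
\end{table}

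\begin{lemma}\label{lem:table}
For $0\leq j\leq16$, the set $\Gamma(X_j)$ is covered either by one copy of
a later pattern together with eight points, or by two copies of later
patterns. Here a later pattern is an $X_i$ with $j<i\leq17$.
\end{lemma}
\begin{proof}
The neighborhoods in Table~\ref{tab:eight} are computed from
\eqref{eq:profile}. In lines $3$ and $15$, the added point $(5,2)$
contributes only the new neighbor $(6,2)$. In line $2$, deleting $(4,2)$
removes only $(5,2)$ from the neighborhood.

When one pattern is listed, place it without reflection so that its first
column is the first column of $\Gamma(X_j)$. Subtracting heights, and
allowing for the added or deleted point, gives the counts in the table. In
each line they sum to eight.

In lines $4$, $7$, $9$, $12$ and $16$, the part to the left of the bar is
the first listed pattern, and the part to the right is the mirror image of
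the second.

In line $1$, place $X_2$ on the first four columns. It misses only the
point of height $2$ in the fourth column. The mirror image of $X_3$ covers
the last four columns, and its added point is the missing one.

In line $14$, the pattern $X_{15}$ covers the first four columns and the
top point of the fifth. What remains is a translate of $\pr{12210}$, which
lies in a copy of $X_{16}$.
\end{proof}

\begin{proposition}\label{prop:eight}
For all $M\geq1$ and $N\geq3$, we have $\scyl(M,N)\leq8$.
\end{proposition}
\begin{proof}
Write $X_j(k)$ for $X_j$ translated by $(0,k)$, so that
$X_{17}(k)=X_0(k-1)$. We show by induction on $k\geq-4$ that all copies of
$X_0(k)$ are solvable. For $k=-4$ their traces are empty. Suppose that all
copies of $X_0(k-1)$ are solvable. Lemma~\ref{lem:table} is invariant under
translations and mirror images. Together with \eqref{eq:rule}, it shows in
turn that all copies of $X_{16}(k),X_{15}(k),\ldots,X_0(k)$ are solvable.

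The trace of $X_0(M)$ equals the trace of four complete consecutive columns
of $\Z^2$. So every band of at most four columns is solvable. For
$w\geq5$, the neighborhood of a band of $w$ columns is covered by two bands
of $\lceil w/2\rceil+1<w$ columns. By \eqref{eq:rule} and induction on $w$,
every band is solvable. A band of $N$ columns has trace $V(G)$.
\end{proof}

\subsection{The exact value}

\begin{lemma}\label{lem:cyl-expansion}
Let $s=\min\{8,\,2M+1,\,N+1,\,\lceil MN/2\rceil\}$. Every set $D$ of $s$
vertices of $G$ satisfies $|\partial_GD|\geq s-1$, or equivalently
$|\Gamma_G(D)|\geq2s-1$.
\end{lemma}
\begin{proof}
\textbf{Case 1: Every row contains at most $N-2$ vertices of $D$.}
Let $D$ meet $r$ rows. Each of them is a cycle and contains at least two
boundary vertices. If $r=M$, then $|\partial_GD|\geq2M\geq s-1$.

Otherwise some row $R$ that meets $D$ is adjacent to a row that does not.
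With $n=|D\cap R|$ we get $|\partial_GD|\geq2r+n$. This is at least $7$ if
$r\geq3$, or if $r=2$ and $n\geq3$. It equals $s+2$ if $r=1$.

There remains the case $r=2$, $n\leq2$. Let $R'$ be the other row met by
$D$. If $R'$ is adjacent to a row missed by $D$, then
$|\partial_GD|\geq4+(s-n)$. If not, $R'$ is adjacent to $R$, so $R$
contains at least $(s-n)-n$ boundary vertices. Adding two in $R'$ and $n$
in the missed row next to $R$ gives $|\partial_GD|\geq s-n+2\geq s$.

\smallskip
\noindent\textbf{Case 2: Some row contains at least $N-1$ vertices of $D$.}
Then $\Gamma_G(D)$ contains this whole row. If $M=1$, we are done, since
$N\geq2\lceil N/2\rceil-1\geq2s-1$. If $M\geq2$, the set $\Gamma_G(D)$ also
contains at least $N-1$ vertices of an adjacent row. So
$|\Gamma_G(D)|\geq2N-1$, which suffices unless $s=N+1$.

Let $s=N+1$. Then $M\geq3$, because $s\leq\lceil MN/2\rceil$. If $D$
contains no whole column, then every column contains a boundary vertex, and
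$|\partial_GD|\geq N=s-1$. If $D$ contains a whole column, then a third row
contains at least three vertices of $\Gamma_G(D)$, and
$|\Gamma_G(D)|\geq2N+2$.
\end{proof}

\begin{theorem}[Optimal accuracy on cylinders]\label{thm:cylinder}
For all $M\geq1$ and $N\geq3$,
\[
 \boxed{\scyl(M,N)=\min\bigl\{8,\ 2M+1,\ N+1,\ \lceil MN/2\rceil\bigr\}.}
\]
In particular, $\scyl(M,N)=8$ if and only if $M\geq4$ and $N\geq7$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemmas~\ref{lem:expansion}
and~\ref{lem:cyl-expansion}. Accuracy eight is achieved by
Proposition~\ref{prop:eight}, and accuracy $\lceil MN/2\rceil$ by a single
query that halves the vertex set.

The other two bounds come from the sweep used for rectangles in
\cite[Theorem~3.3]{BernshteynLee2022} and \cite[Section~5]{LLD2026}.
Suppose that the vertices are numbered $1,\ldots,MN$ so that adjacent
vertices differ by at most $b$. In round $t$, query the vertices with
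numbers in $[t,t+b]$, and stop at the first answer $1$. By induction, the
target has number at least $t$ at the time of query $t$: answer $0$ puts it
at $t+b+1$ or beyond, and one move lowers its number by at most $b$. The
sweep therefore ends, with accuracy $b+1$.

Numbering row by row gives $b=N$. Numbering column by column, with the
columns in the order $1,N,2,N-1,\ldots$, gives $b=2M$.
\end{proof}

Lemma~\ref{lem:cyl-expansion} also shows that the number of queries in
Theorem~\ref{thm:seven} has the right order.

\begin{corollary}\label{cor:queries}
Let $4\leq M\leq N$. Every strategy that achieves accuracy seven on the
rectangle $G_{M,N}$ uses at least $\lfloor N/2\rfloor$ queries in the worst
case. The optimal number of queries is thus $\Theta(M+N)$.
\end{corollary}
\begin{proof}
If $N\leq6$, then $\lfloor N/2\rfloor\leq3$. One query cannot reduce
$MN\geq16$ candidates to seven, which settles $N\leq5$. For $N=6$, the
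first answer can leave at least $3M\geq12$ candidates; we return to this
case at the end.

Let $N\geq7$ and $m=\lfloor N/2\rfloor$. A set of eight vertices that
avoids columns $1$ and $N$ has the same neighborhood in the rectangle as in
the cylinder. By Lemma~\ref{lem:cyl-expansion}, this neighborhood has at
least fifteen vertices, so some answer to the next query retains eight of
them. Start with eight vertices in columns $m$ and $m+1$. By induction, for
every $t\leq m-1$ some history leaves eight candidates in columns
$m-t,\ldots,m+1+t$ after $t$ answers. So at least $m$ queries are needed.

Finally, let $N=6$, and consider only a $4\times6$ subgrid. The first
answer can leave twelve of its vertices. This subgrid is $3$-connected
apart from its four corners of degree two: deleting at most two vertices
leaves one component together with at most one isolated corner. A set of
twelve of its $24$ vertices therefore has at least three boundary vertices.
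The second answer can then retain eight candidates, and a third query is
needed.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

The best dimension-independent accuracy is seven for rectangular grids and
eight for cylindrical grids. For rectangles, seven is always achievable
with $O(M+N)$ queries, and it is necessary when both sides are at least
eighteen. This answers the sharpness question of \cite{LLD2026} in the
negative. Combined with the sweep bound of that paper,
Theorem~\ref{thm:seven} gives
\[
 s^*(M,N)\leq\min\{7,M+1,N+1\}.
\]
For cylinders, Theorem~\ref{thm:cylinder} gives the optimal accuracy for
all dimensions.

We have not determined $s^*(M,N)$ when $\min\{M,N\}\leq17$, and we do not
claim that eighteen is the least side length at which seven becomes
necessary. It would be interesting to find that length. The corresponding
constants for tori, where no boundary is available, and for grids of higher
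dimension are also left open.

\begin{thebibliography}{99}

\bibitem{Katona1973}
G.~O.~H. Katona, Combinatorial search problems, in: A Survey of
Combinatorial Theory, North-Holland, Amsterdam, 1973, pp.~285--308.

\bibitem{AhlswedeWegener1979}
R.~Ahlswede, I.~Wegener, Suchprobleme, Teubner, Stuttgart, 1979.

\bibitem{Aigner1988}
M.~Aigner, Combinatorial Search, Wiley--Teubner, 1988.

\bibitem{Koopman1946}
B.~O. Koopman, Search and Screening, Operations Evaluation Group Report 56,
Washington, DC, 1946.

\bibitem{AydinianEtAl2016}
H.~Aydinian, F.~Cicalese, C.~Deppe, V.~Lebedev, A combinatorial model of
two-sided search, in: SOFSEM 2016, Lecture Notes in Computer Science,
Springer, 2016, pp.~148--160.

\bibitem{AydinianEtAl2018}
H.~Aydinian, F.~Cicalese, C.~Deppe, V.~Lebedev, A combinatorial model of
two-sided search, International Journal of Foundations of Computer Science
29 (2018).

\bibitem{LebedevLebedev2019}
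A.~V. Lebedev, V.~S. Lebedev, Search for a moving element with the minimum
total cardinality of tests, Problemy Peredachi Informatsii 55 (4) (2019)
107--111.

\bibitem{LebedevDeppe2024}
A.~Lebedev, C.~Deppe, Non-adaptive and adaptive two-sided search with fast
objects, arXiv:2102.01188.

\bibitem{AbramovskayaEtAl2016}
T.~V. Abramovskaya, F.~V. Fomin, P.~A. Golovach, M.~Pilipczuk, How to hunt
an invisible rabbit on a graph, arXiv:1502.05614.

\bibitem{BernshteynLee2022}
A.~Bernshteyn, E.~Lee, Searching for an intruder on graphs and their
subdivisions, arXiv:2104.01739.

\bibitem{LLD2026}
A.~Lebedev, V.~Lebedev, C.~Deppe, Two-dimensional search for a moving
target on rectangular and cylindrical grids, arXiv:2611.01281 (2026).

\end{thebibliography}

\end{document}
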